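# Optimal Anisotropic Entropy Bounds, Critical Quartic Concentration, and Exact Curie–Weiss Comparison for Frustrated Ising Spin Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mu_{A,h}(\sigma)\propto\exp(\frac12\sigma^\top A\sigma+\langle h,\sigma\rangle)$ on $\{-1,+1\}^n$, with arbitrary field $h$. For $0\prec A\prec I_n$, Eriksson bounds the cumulant generating function of a centered linear statistic by $\frac12w^\top(I_n-A)^{-1}w$. We strengthen this theorem in four ways.

First, for every $A\succeq0$ and every function $f$ we prove $\operatorname{Ent}(e^f)\le\mathbb E[\Psi_A(\nabla f)e^f]$ with an explicit cost $\Psi_A$. The inequality is asymptotically attained by mean-field block models, for every $A$ and every value of the gradient. When $\lambda_{\max}(A)>1$ it has a positive defect $\Psi_A(0)$.

Second, for $0\preceq A\preceq I_n$, threshold included, we obtain the dimension-free inequality $\operatorname{Ent}(e^f)\le\frac34 9^{1/3}\,\mathbb E[\|\nabla f\|_{4/3}^{4/3}e^f]$, with optimal constant. It gives quartic-exponential tails for all functions.

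Third, for linear statistics we add a quartic improvement to the sub-Gaussian bound of Guo, Spielman and Zhang under their condition $\lambda_{\max}(\tanh J)<1$.

Fourth, for every $n\ge2$ and $\beta\ge0$, we find the exact optimal covariance and sub-Gaussian constants over all models of spectral span at most $\beta$. Both equal the zero-field Curie–Weiss susceptibility. This follows from an exact comparison of Jeffreys divergences under field perturbations of any size.

**Keywords:** Ising model, spectral condition, modified logarithmic Sobolev inequality, critical concentration, Curie–Weiss model.
**MSC 2020:** 82B20, 60E15, 82B27.

## 1 Introduction

A symmetric matrix $J\in\mathbb R^{n\times n}$ and a vector $h\in\mathbb R^n$ define the Ising measure

$$\mu_{J,h}(\sigma):=\frac1{Z(J,h)}\exp\Big(\tfrac12\sigma^\top J\sigma+\langle h,\sigma\rangle\Big),\qquad\sigma\in\{-1,+1\}^n .$$

The diagonal of $J$ does not affect the measure. So if the spectral span $\Delta_\lambda(J):=\lambda_{\max}(J)-\lambda_{\min}(J)$ is at most $\beta$, we may replace $J$ by a matrix $A$ with $0\preceq A\preceq\beta I_n$. Our starting point is the main theorem of Eriksson [1, Theorem 2.2]: for $0\prec A\prec I_n$,

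$$\ln\mathbb E\,e^{\langle w,\sigma-\mathbb E\sigma\rangle}\le\tfrac12w^\top(I_n-A)^{-1}w. \tag{1}$$

Covariance and field-stability bounds follow from (1). The estimate concerns only linear statistics, and it degenerates at the threshold $\lambda_{\max}(A)=1$.

Below the threshold, isotropic functional inequalities are known from [2, 3, 4, 5]. Guo, Spielman and Zhang [6, Theorem 9] recently proved (1) with $A$ replaced by the entrywise hyperbolic tangent $T$ of the off-diagonal couplings, provided $T\prec I_n$. Their result contains (1). For the critical Curie–Weiss model, however, it gives a variance proxy of order $n$, which is the trivial order.

At the threshold, Chen, Chen, Yin and Zhang [7] proved $O(n^{3/2}\log n)$ mixing, which identifies $\sqrt n$ as the critical order of the quadratic constants. Their estimates depend on the dimension and do not determine these constants. Slightly beyond the threshold, approximate counting is NP-hard [8].

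We replace the quadratic form in (1) by a nonlinear cost. Adding a positive semidefinite interaction changes such a cost by a Hopf–Lax transform. At the threshold the transform cancels the quadratic part of the entropy of a spin, but the quartic part survives. We prove the following.

1. *Optimal entropy inequality (Theorem 2.2).* It holds for every $A\succeq0$, field and function. For each $\beta\ge0$ it gives the smallest continuous coordinatewise cost valid for all models of span at most $\beta$.

2. *Concentration at the threshold (Theorem 3.1).* For $0\preceq A\prec I_n$, the bound (1) extends to nonlinear functions with the same constant. For $0\preceq A\preceq I_n$, all functions satisfy dimension-free quartic tail bounds.

3. *Refinement of the hyperbolic-tangent bound (Theorem 4.1).* For linear statistics and $T\prec I_n$, we strictly improve the bound of [6].

4. *Exact constants in each dimension (Theorem 5.3).* Among models of span at most $\beta$ on $n\ge2$ spins, Curie–Weiss has the largest covariance norm. It also has the largest Jeffreys divergence under a field shift of given Euclidean length.

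Our entropy inequalities use the discrete gradient rather than the Glauber Dirichlet form, and we make no claim about mixing times.

Several ingredients come from earlier work. The Hubbard–Stratonovich approach to the spectral condition is due to Bauerschmidt and Bodineau [2]. Lemma 2.1 adapts the transport computations of Talagrand [9] and Cordero-Erausquin [10]. Entropy inequalities with non-quadratic gradient costs for uniformly convex potentials go back to Bobkov and Ledoux [11]. Section 4 uses the discrete Bochner method [12], whose two-spin form was recently applied to spin glasses in [13, 14]. Section 5 uses the rank-one reduction of Eldan, Koehler and Zeitouni [3] and an inequality of Ding, Song and Sun [15].

### Notation and Preliminaries

We write $m(J,h)$ and $\Sigma(J,h)$ for the mean and covariance of $\mu_{J,h}$. The discrete gradient $\nabla f$ has coordinates $\partial_if:=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. For a probability measure $\mu$, let $\mu^f\propto e^f\mu$, so that

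$$D_{\rm KL}(\mu^f\|\mu)=\operatorname{Ent}_\mu(e^f)/\mathbb E_\mu e^f .$$

The Jeffreys divergence is $D_J(\mu,\nu):=D_{\rm KL}(\mu\|\nu)+D_{\rm KL}(\nu\|\mu)$. We will use the identity

$$\ln\mathbb E_{\mu_{J,h}}e^{\langle w,\sigma-m(J,h)\rangle}=D_{\rm KL}(\mu_{J,h}\|\mu_{J,h+w}). \tag{2}$$

Let $\operatorname{kl}(t\|x)$ be the relative entropy between signs with means $t$ and $x$. Kullback's refinement of Pinsker's inequality (see [16]) reads

$$\operatorname{kl}(t\|x)=\int_x^t\frac{t-r}{1-r^2}\,dr\ \ge\ \frac{(t-x)^2}2+\frac{(t-x)^4}{36}. \tag{3}$$

To check it, use $(1-r^2)^{-1}\ge1+r^2$. The triangular density proportional to $|t-r|$ between $x$ and $t$ has variance $(t-x)^2/18$, which gives the quartic term.

The optimal function in Hoeffding's lemma is

$$\psi(s):=\max_{|x|<1}\big[\ln(\cosh s-x\sinh s)+sx\big]=s\coth s-1+\ln\frac{\sinh s}{s}.$$

Here $\psi(0)=0$, and for $s\neq0$ the maximizer is $x=\coth s-1/s$. The function is even, and $\psi(s)=s^2/2-s^4/36+O(s^6)$. At $x=\tanh(g+s)$ the bracket equals $\operatorname{kl}(x\|\tanh g)$. Together with the Gibbs variational principle, this gives

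$$\psi(s)=\max_{g\in\mathbb R}\operatorname{kl}\big(\tanh(g+s)\,\|\tanh g\big)=\max_{|x|<1,\ |t|\le1}\big[s(x-t)-\operatorname{kl}(t\|x)\big]. \tag{4}$$

In particular, $\psi$ is $2$-Lipschitz.

Finally, suppose all off-diagonal entries of $J$ are nonnegative. By the FKG inequality, each $m_i(J,h)$ is nondecreasing in every coordinate of $h$. The Ding–Song–Sun inequality [15, Theorem 1.1] states that, for $g\in\mathbb R^n$ and $w\in[0,\infty)^n$,

$$m_i(J,g+w)-m_i(J,g-w)\le2\,m_i(J,w). \tag{5}$$

## 2 Optimal Anisotropic Entropy Inequality

We begin with the effect of a positive semidefinite interaction on an entropy inequality that holds for all fields.

**Lemma 2.1** (Hopf–Lax Transfer). *Let $\mathcal F$ be either the class of all functions on $\{-1,+1\}^n$ or the class of linear functions. Let $K$ be symmetric and $\Psi:\mathbb R^n\to\mathbb R$ Lipschitz. Suppose that every measure $\mu=\mu_{K,h}$, $h\in\mathbb R^n$, satisfies*

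$$D_{\rm KL}(\mu^f\|\mu)\le\mathbb E_{\mu^f}\Psi(\nabla f)\qquad\text{for all }f\in\mathcal F .$$

*Then, for $A\succeq0$, every measure $\mu_{K+A,h}$ satisfies the same inequality with $\Psi$ replaced by*

$$w\longmapsto\max_{z\in\mathbb R^n}\Big[\Psi(w+Az)-\tfrac12z^\top Az\Big].$$

*Proof.* First take $A=uu^\top$. Put $\mu=\mu_{K+A,h}$, $\nu=\mu^f$ and $X=\langle u,\sigma\rangle$. Let $Y=X+\xi$, where $\xi$ is an independent standard Gaussian with density $\gamma$. Let $p$ and $q$ be the densities of $Y$ when $\sigma\sim\mu$ and $\sigma\sim\nu$, respectively. The conditional laws of $\sigma$ given $Y=y$ are

$$\pi_y(\sigma)=\frac{\mu(\sigma)\gamma(y-X)}{p(y)}=\mu_{K,h+yu}(\sigma),\qquad\rho_y(\sigma)=\frac{\nu(\sigma)\gamma(y-X)}{q(y)}=\pi_y^f(\sigma).$$

Let $S$ be the increasing map that pushes $q$ forward to $p$. It is smooth, and $q(y)=p(S(y))S'(y)$. Set $R(y)=y-S(y)$. Since $|X|\le\|u\|_1$, comparison of distribution functions gives $|R|\le2\|u\|_1$.

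Evaluate $R$ and $S$ at $Y$. Using $S-X=\xi-R$ and $-\ln S'\ge1-S'=R'$, we obtain

$$\ln\frac{\rho_Y(\sigma)}{\pi_{S(Y)}(\sigma)}=\ln\frac{\nu(\sigma)}{\mu(\sigma)}+\frac{R^2}2-\xi R-\ln S'\ \ge\ \ln\frac{\nu(\sigma)}{\mu(\sigma)}+\frac{R^2}2-\xi R+R'.$$

Take expectations with $\sigma\sim\nu$. Gaussian integration by parts gives $\mathbb E[\xi R]=\mathbb ER'$, which is justified because $R$ is bounded and $R'\le1$. Hence

$$D_{\rm KL}(\nu\|\mu)\le\mathbb E\Big[D_{\rm KL}(\rho_Y\|\pi_{S(Y)})-\tfrac12R(Y)^2\Big].$$

For fixed $y$, the measure $\rho_y$ is the tilt of $\pi_{S(y)}$ by $f+R(y)\langle u,\cdot\rangle$, a member of $\mathcal F$. The hypothesis therefore yields

$$D_{\rm KL}(\nu\|\mu)\le\mathbb E\Big[\Psi(\nabla f+Ru)-\tfrac12R^2\Big]\le\mathbb E_\nu\max_{r\in\mathbb R}\Big[\Psi(\nabla f+ru)-\tfrac12r^2\Big].$$

The new cost is Lipschitz and does not depend on $h$, so this step can be repeated. Write a general $A$ as $UU^\top$ and add the columns of $U$ one at a time. The resulting cost is $\max_r[\Psi(w+Ur)-\frac12\|r\|_2^2]$. Projecting $r$ onto the range of $U^\top$ preserves $Ur$ and does not increase $\|r\|_2$. We may thus take $r=U^\top z$, which gives the stated formula. □

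For $A\succeq0$, define

$$\Psi_A(w):=\max_{z\in\mathbb R^n}\Big[\sum_{i=1}^n\psi\big(w_i+(Az)_i\big)-\tfrac12z^\top Az\Big].$$

Its one-dimensional case is $\psi_\beta(s):=\max_z[\psi(s+\beta z)-\beta z^2/2]$. Inserting (4) and maximizing over $z$ gives the dual formula

$$\Psi_A(w)=\max_{x\in(-1,1)^n,\ t\in[-1,1]^n}\Big[\langle w,x-t\rangle+\tfrac12(x-t)^\top A(x-t)-\sum_i\operatorname{kl}(t_i\|x_i)\Big]. \tag{6}$$

This maximum is attained, because the maxima in (4) and in the definition of $\Psi_A$ are. The function $\Psi_A$ is even and $2$-Lipschitz for the $\ell_1$ norm.

**Theorem 2.2** (Optimal Entropy Inequality at All Temperatures). *Let $A\succeq0$, $h\in\mathbb R^n$ and $\mu=\mu_{A,h}$.*

(a) ***Anisotropic inequality.*** *For every $f:\{-1,+1\}^n\to\mathbb R$,*

$$D_{\rm KL}(\mu^f\|\mu)\le\mathbb E_{\mu^f}\Psi_A(\nabla f). \tag{7}$$

*In particular, $\ln\mathbb E_\mu e^{\langle w,\sigma-\mathbb E\sigma\rangle}\le\Psi_A(w)$ for all $w\in\mathbb R^n$.*

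(b) ***Sharpness for every matrix and gradient.*** *Fix $w\in\mathbb R^n$. On $nN$ spins, take the coupling $A_N=A\otimes N^{-1}\mathbf 1\mathbf 1^\top$. There are measures $\mu_N=\mu_{A_N,h_N}$ and functions $f_N$ with the following properties as $N\to\infty$:*

- *$\|\nabla f_N-w\otimes\mathbf 1\|_\infty$ is uniformly bounded and tends to $0$ in $\mu_N^{f_N}$-probability;*
- *both sides of (7), divided by $N$, tend to $\Psi_A(w)$.*

*If $A\preceq I_n$, the functions $f_N$ can be taken linear.*

(c) ***Smallest coordinatewise cost.*** *If $A\preceq\beta I_n$, then*

$$D_{\rm KL}(\mu^f\|\mu)\le\mathbb E_{\mu^f}\sum_{i=1}^n\psi_\beta(\partial_if). \tag{8}$$

*If a continuous function $\varphi$ can replace $\psi_\beta$ in (8) for all $n$, all $0\preceq A\preceq\beta I_n$, and all $h$ and $f$, then $\varphi\ge\psi_\beta$ everywhere.*

*Proof.* (a) For $A=0$, tensorization of entropy [17] gives $\operatorname{Ent}(e^f)\le\sum_i\mathbb E\operatorname{Ent}_i(e^f)$, where the index $i$ denotes integration over $\sigma_i$ alone. By (4),

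$$\operatorname{Ent}_i(e^f)=\operatorname{kl}\big(\tanh(h_i+\partial_if)\,\|\tanh h_i\big)\,\mathbb E_ie^f\le\psi(\partial_if)\,\mathbb E_ie^f .$$

Since $\partial_if$ does not depend on $\sigma_i$, this proves (7) for $A=0$. Lemma 2.1 gives the general case. For the last assertion, apply (7) to $\mu_{A,h+w}$ with $f=-\langle w,\cdot\rangle$ and use (2).

(b) Let $x\in(-1,1)^n$ come from a maximizer in (6). Set

$$\Phi(t)=\sum_i\operatorname{kl}(t_i\|0)-\tfrac12t^\top At,\qquad g=\nabla\Phi(x)-w,\qquad\Lambda=\max\{\lambda_{\max}(A)-1,0\}.$$

Let $y_i=N^{-1}\sum_{k=1}^N\sigma_{i,k}$ be the block magnetizations, and take

$$h_N=g\otimes\mathbf 1,\qquad f_N=N\Big[\langle w,y-x\rangle-\tfrac\Lambda2\|y-x\|_2^2\Big].$$

By Stirling's formula, the $\mu_N$-probability of a value $y$ is proportional to $\exp(N[\langle g,y\rangle-\Phi(y)]+O(\ln N))$, uniformly in $y$. Under $\mu_N^{f_N}$ the bracket becomes, up to a constant,

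$$\langle\nabla\Phi(x),y\rangle-\Phi(y)-\tfrac\Lambda2\|y-x\|_2^2 .$$

This function is strictly concave, because $\operatorname{kl}(t\|0)-t^2/2$ is strictly convex and $A\preceq(1+\Lambda)I_n$. Its maximum is at $x$. Thus $y\to x$ in probability under $\mu_N^{f_N}$, and the mean of $f_N/N$ tends to $0$. It follows that

$$\begin{aligned}\lim_{N\to\infty}\frac1ND_{\rm KL}(\mu_N^{f_N}\|\mu_N)&=-\lim_{N\to\infty}\frac1N\ln\mathbb E_{\mu_N}e^{f_N}\\&=\max_t\big[\langle g,t-x\rangle-\Phi(t)+\Phi(x)\big]\\&=\max_t\Big[\langle w,x-t\rangle+\tfrac12(x-t)^\top A(x-t)-\sum_i\operatorname{kl}(t_i\|x_i)\Big]=\Psi_A(w).\end{aligned}$$

Next, $\partial_{i,k}f_N=w_i-\Lambda(y_i-x_i-\sigma_{i,k}/N)$, which proves the claim about gradients.

If $z\in\mathbb R^{nN}$ has block averages $\bar z$, then $A_Nz=A\bar z\otimes\mathbf 1$ and $z^\top A_Nz=N\bar z^\top A\bar z$. Hence $\Psi_{A_N}(w\otimes\mathbf 1)=N\Psi_A(w)$. By the Lipschitz bound, the right side of (7) divided by $N$ also tends to $\Psi_A(w)$.

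When $A\preceq I_n$ we have $\Lambda=0$, and $f_N$ is linear up to an irrelevant constant.

(c) Formula (6) gives $\Psi_A(w)\le\Psi_{\beta I_n}(w)=\sum_i\psi_\beta(w_i)$, which proves (8). For minimality, use the sequence from (b) with $n=1$, $A=\beta$ and $w=s$. Dividing the assumed inequality by $N$ and passing to the limit gives $\psi_\beta(s)\le\varphi(s)$. □

Since $\psi(s)\sim s^2/2$ near zero, $\Psi_A(0)>0$ whenever $\lambda_{\max}(A)>1$. By part (c), a defect of this kind cannot be avoided above the threshold. For $\beta>1$, (3) and (6) bound it by $\psi_\beta(0)\le\frac94(\beta-1)^2$ per spin.

## 3 Quartic Concentration up to and at the Spectral Threshold

For $A\preceq I_n$ there is no defect, and (7) yields concentration about the mean. Put $\kappa:=\frac349^{1/3}$, so that $\max_d(sd-d^4/36)=\kappa|s|^{4/3}$.

**Theorem 3.1** (Dimension-Free Critical Concentration). *Let $0\preceq A\preceq I_n$, $h\in\mathbb R^n$ and $\mu=\mu_{A,h}$. For nonconstant $f$, set*

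$$L:=\max_\sigma\|\nabla f(\sigma)\|_{4/3},\qquad v:=\max_\sigma\nabla f(\sigma)^\top(I_n-A)^{-1}\nabla f(\sigma),$$

*with $v:=\infty$ if $I_n-A$ is singular.*

(a) ***Entropy bounds.*** *We have*

$$\operatorname{Ent}_\mu(e^f)\le\kappa\,\mathbb E_\mu\Big[\sum_i|\partial_if|^{4/3}e^f\Big], \tag{9}$$

*and no smaller constant is valid for all such models. If $A\prec I_n$, then also*

$$\operatorname{Ent}_\mu(e^f)\le\tfrac12\,\mathbb E_\mu\big[\nabla f^\top(I_n-A)^{-1}\nabla f\;e^f\big]. \tag{10}$$

(b) ***General functions.*** *We have $\ln\mathbb Ee^{f-\mathbb Ef}\le\min\{v/2,\ 3\kappa L^{4/3}\}$. For $s\ge0$,*

$$\mu(f-\mathbb Ef\ge s)\le\exp\Big(-\max\Big\{\frac{s^2}{2v},\ \frac{s^4}{972L^4}\Big\}\Big).$$

(c) ***Linear functions.*** *If $f$ is linear, then for $s\ge0$,*

$$\mu(f-\mathbb Ef\ge s)\le\exp\Big(-\frac{s^2}{2v}-\frac{s^4}{36L^4}\Big). \tag{11}$$

*Proof.* (a) By (3) and (6),

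$$\Psi_A(w)\le\max_{d\in\mathbb R^n}\Big[\langle w,d\rangle-\tfrac12d^\top(I_n-A)d-\tfrac1{36}\|d\|_4^4\Big]. \tag{12}$$

Insert this in (7). Dropping the quadratic term gives (9), and dropping the quartic term gives (10).

For optimality, write $\psi_1(s)=\max_r[\psi(r)-(r-s)^2/2]$. The choice $r=(9s)^{1/3}$ gives $\psi_1(s)\ge\kappa s^{4/3}-O(s^2)$ as $s\downarrow0$. Now apply Theorem 2.2(c).

(b) We use Herbst's argument. For $\lambda>0$, part (a) gives

$$\frac d{d\lambda}\Big[\frac1\lambda\ln\mathbb Ee^{\lambda f}\Big]=\frac{D_{\rm KL}(\mu^{\lambda f}\|\mu)}{\lambda^2}\le\min\Big\{\frac v2,\ \kappa L^{4/3}\lambda^{-2/3}\Big\}.$$

Integration yields $\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\min\{\lambda^2v/2,\ 3\kappa(\lambda L)^{4/3}\}$. The Legendre transforms of these two bounds are $s^2/(2v)$ and $3(s/3L)^4/36=s^4/(972L^4)$. Chernoff's inequality gives the tail bound.

(c) Let $f=\langle w,\cdot\rangle$ and $r=\langle w,d\rangle$. Cauchy–Schwarz gives $d^\top(I_n-A)d\ge r^2/v$, and Hölder gives $\|d\|_4\ge|r|/L$. By Theorem 2.2(a) and (12),

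$$\ln\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\max_r[\lambda r-I(r)],\qquad I(r):=\frac{r^2}{2v}+\frac{r^4}{36L^4}.$$

Since $I$ is convex, Chernoff's inequality with $\lambda=I'(s)$ proves (11). □

The tail bound in [1] is (11) without its second term.

## 4 Quartic Refinement under the Hyperbolic-Tangent Condition

For linear statistics, the product measure in Section 2 can be replaced by any model satisfying the condition of [6].

**Theorem 4.1** (Refined Hyperbolic-Tangent Bound). *Let $K$ be symmetric with zero diagonal, and put $T_{ij}=\tanh K_{ij}$. Assume $\theta:=\lambda_{\max}(T)\le1$. Then for all $A\succeq0$ and $h,w\in\mathbb R^n$,*

$$\ln\mathbb E_{\mu_{K+A,h}}e^{\langle w,\sigma-\mathbb E\sigma\rangle}\le\max_{d\in[-2,2]^n}\Big[\langle w,d\rangle-\tfrac12d^\top(I_n-T-A)d-\tfrac{1-\theta}{36}\|d\|_4^4\Big]. \tag{13}$$

*For $A=0$, $\theta<1$ and $w\ne0$, the right side is strictly smaller than the bound $\frac12w^\top(I_n-T)^{-1}w$ of* [6].

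*Proof.* We first work with $\mu=\mu_{K,h}$, with mean $m$ and covariance $\Sigma$. Put $\ell_i=h_i+(K\sigma)_i$. For a function $F$, define

$$g_i=e^{-\sigma_i\ell_i}\partial_iF,\qquad\mathcal LF=\sum_i\sigma_ig_i .$$

The product $\mu(\sigma)g_i(\sigma)$ does not depend on $\sigma_i$. Hence

$$\mathbb E[\varphi\,\sigma_ig_i]=\mathbb E[g_i\,\partial_i\varphi]\qquad\text{for every function }\varphi. \tag{14}$$

It follows that $\mathcal L$ is symmetric on $L^2(\mu)$ and that its kernel consists of the constants. Given $a\in\mathbb R^n$, we can therefore solve $\mathcal LF=\langle a,\sigma-m\rangle$. Taking $\varphi=\sigma_j$ in (14) and summing over $i$ shows that $x:=\mathbb Eg$ equals $\Sigma a$.

For $i\ne j$, the positive weight $\omega_{ij}=\mu(\sigma)e^{-\sigma_i\ell_i-\sigma_j\ell_j}(1+T_{ij}\sigma_i\sigma_j)$ depends on neither $\sigma_i$ nor $\sigma_j$. Consequently

$$\mathbb E[(\sigma_i\sigma_j+T_{ij})g_ig_j]=\sum_\sigma\omega_{ij}\,\sigma_i\sigma_j\,\partial_iF\,\partial_jF=\sum_\sigma\omega_{ij}(\partial_i\partial_jF)^2\ge0 .$$

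Summing over pairs gives $a^\top\Sigma a=\mathbb E(\mathcal LF)^2\ge\mathbb E[g^\top(I_n-T)g]$.

By (14), $\mathbb E[\sigma_ig_i]=0$. Thus $x_i=\mathbb E[g_i(1-m_i\sigma_i)]$, and Cauchy–Schwarz gives $x_i^2\le(1-m_i^2)\mathbb Eg_i^2$. Split $I_n-T=(\theta I_n-T)+(1-\theta)I_n$ and apply Jensen's inequality to the first part. Since $a^\top\Sigma a=x^\top\Sigma^{-1}x$ and $x$ is arbitrary,

$$\Sigma^{-1}\succeq\theta I_n-T+(1-\theta)\operatorname{diag}\Big(\frac1{1-m_i^2}\Big)\qquad\text{for every }h. \tag{15}$$

The Legendre transform of $h\mapsto\ln Z(K,h)$ has Hessian $\Sigma^{-1}$ on $(-1,1)^n$. Its Bregman divergence is the relative entropy between the corresponding measures. Put $d=m(K,h+w)-m(K,h)$. Integrating (15) along the segment between these two means and using (3), we get

$$D_{\rm KL}(\mu_{K,h}\|\mu_{K,h+w})\ge\tfrac12d^\top(I_n-T)d+\tfrac{1-\theta}{36}\|d\|_4^4 .$$

The two relative entropies between $\mu_{K,h}$ and $\mu_{K,h+w}$ sum to $\langle w,d\rangle$. So $D_{\rm KL}(\mu_{K,h+w}\|\mu_{K,h})$ is at most the right side of (13) with $A=0$.

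Now apply Lemma 2.1 to the class of linear functions. Since $\max_z[\langle Az,d\rangle-\frac12z^\top Az]=\frac12d^\top Ad$, the transformed cost is the right side of (13). This cost is even in $w$, so (2) proves (13).

For the last assertion, equality with $\frac12w^\top(I_n-T)^{-1}w$ would require both $d=(I_n-T)^{-1}w$ and $d=0$. □

## 5 Exact Curie–Weiss Comparison in Every Dimension

Fix $n\ge2$ and $\beta\ge0$. Let $\mu_b^{\rm CW}$ be the Ising measure with coupling $\frac\beta n\mathbf 1\mathbf 1^\top$, whose span is $\beta$, and with field $b\mathbf 1$. Define

$$M(b):=\mathbb E_{\mu_b^{\rm CW}}\sigma_1,\qquad\chi_n(\beta):=M'(0)=\frac1n\,\mathbb E_{\mu_0^{\rm CW}}\Big(\sum_i\sigma_i\Big)^2 .$$

The first lemma is a form of the needle decomposition of [3]. We give a direct proof by the maximum principle.

**Lemma 5.1** (Rank-One Reduction). *Fix $w\in\mathbb R^n$ and set $F(B,g)=\langle w,m(B,g+2w)-m(B,g)\rangle$. The supremum of $F$ over $0\preceq B\preceq\beta I_n$ and $g\in\mathbb R^n$ is unchanged if $B$ is restricted to rank at most one.*

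*Proof.* Let $\varphi=e^{2\langle w,\sigma\rangle}$ and $a(B,g)=\mathbb E_{\mu_{B,g}}\varphi$. Then

$$F=\sum_\sigma\mu_{B,g}(\sigma)\,\langle w,\sigma\rangle\Big(\frac{\varphi(\sigma)}a-1\Big).$$

Take $\varepsilon>0$ and $\delta=\varepsilon/(1+\sqrt n)$. Since $F$ is bounded, the function

$$F_\varepsilon=F-\varepsilon\operatorname{tr}B-\delta\sqrt{1+\|g\|_2^2}$$

attains its maximum at some $(B,g)$.

Suppose $\operatorname{rank}B\ge2$. Then the range of $B$ contains a unit vector $e$ with $\partial_ea=0$ at this point, where $\partial_e$ differentiates in $g$. Let $\partial_{ee^\top}$ differentiate in $B$, and set

$$\mathcal D=-\partial_{ee^\top}+\tfrac12\partial_e^2+\langle m(B,g),e\rangle\,\partial_e .$$

With $X=\langle e,\sigma\rangle$ and $\mu=\mu_{B,g}(\sigma)$, we have

$$\partial_{ee^\top}\mu=\tfrac12(X^2-\mathbb EX^2)\mu,\qquad\partial_e\mu=(X-\mathbb EX)\mu,\qquad\partial_e^2\mu=\big((X-\mathbb EX)^2-\operatorname{Var}X\big)\mu .$$

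Hence $\mathcal D\mu=0$ and $\mathcal Da=0$. Since also $\partial_ea=0$, the chain rule gives $\mathcal DF=0$ at the maximizer. Therefore $\mathcal DF_\varepsilon\ge\varepsilon-\delta(\frac12+\sqrt n)>0$.

On the other hand, $B-tee^\top$ is admissible for small $t>0$. Maximality gives $-\partial_{ee^\top}F_\varepsilon\le0$, $\partial_eF_\varepsilon=0$ and $\partial_e^2F_\varepsilon\le0$, so $\mathcal DF_\varepsilon\le0$. This contradiction shows that $\operatorname{rank}B\le1$. Letting $\varepsilon\to0$ proves the lemma. □

To compare rank-one models, define for $w,k\in\mathbb R^n$

$$Q(w,k):=\ln\frac{\prod_i\cosh(w_i+k_i)+\prod_i\cosh(w_i-k_i)}2,\qquad P(w,k):=\langle w,\nabla_wQ(w,k)\rangle .$$

Note that $Q(w,k)=Q(k,w)$.

**Lemma 5.2** (Symmetrization). *If $w,k\in[0,\infty)^n$ satisfy $\|w\|_2\le b\sqrt n$ and $\|k\|_2\le c\sqrt n$, then $P(w,k)\le P(b\mathbf 1,c\mathbf 1)$.*

*Proof.* By continuity we may assume that all entries are positive. For $x,y>0$, put

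$$\eta(x,y)=\frac12\ln\frac{\cosh(x+y)}{\cosh(x-y)}>0.$$

Write $\eta_i=\eta(w_i,k_i)$ and $H=\sum_i\eta_i$.

*Step 1: $H\le n\,\eta(b,c)$.* With $p=2x$, $q=2y$ and $C=\cosh p+\cosh q$, differentiation gives

$$\eta_x=\frac{\sinh q}C,\quad\eta_y=\frac{\sinh p}C,\quad\eta_{xx}=\eta_{yy}=-\frac{2\sinh p\sinh q}{C^2},\quad\eta_{xy}=\frac{2(1+\cosh p\cosh q)}{C^2}.$$

So $\eta$ increases in both variables. Its Hessian in the variables $(x^2,y^2)$ is congruent to $-2/C^2$ times

$$\begin{pmatrix}\dfrac{C\sinh q}p+\sinh p\sinh q&-(1+\cosh p\cosh q)\\[2mm]-(1+\cosh p\cosh q)&\dfrac{C\sinh p}q+\sinh p\sinh q\end{pmatrix}.$$

By Cauchy–Schwarz, the geometric mean of the diagonal entries is at least

$$C\sqrt{\frac{\sinh p\sinh q}{pq}}+\sinh p\sinh q\ \ge\ 1+\cosh(p-q)+\sinh p\sinh q=1+\cosh p\cosh q .$$

Here we used $\sinh r\ge r$ and $C\ge1+\cosh(p-q)$. The matrix is therefore positive semidefinite, and $\eta$ is concave in $(x^2,y^2)$. Jensen's inequality proves the claim.

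*Step 2: concavity at fixed $H$.* We have

$$\partial_{w_i}Q=\sum_\pm\frac{e^{\pm H}}{2\cosh H}\tanh(w_i\pm k_i),\qquad\cosh2w_i-\sinh2w_i\,\tanh(w_i\pm k_i)=e^{\mp2\eta_i}.$$

Combining these identities gives $P(w,k)=\sum_iG_H(w_i^2,\eta_i)$, where

$$G_H(s,r):=\sqrt s\coth(2\sqrt s)-\frac{\sqrt s}{\sinh(2\sqrt s)}\cdot\frac{\cosh(H-2r)}{\cosh H}.$$

Recall the classical expansions

$$\sqrt s\coth(2\sqrt s)=\frac12+\sum_{j\ge1}\frac{4s}{4s+\pi^2j^2},\qquad\frac{\sqrt s}{\sinh(2\sqrt s)}=\frac12\prod_{j\ge1}\Big(1+\frac{4s}{\pi^2j^2}\Big)^{-1}.$$

The first function is increasing and concave. The second is decreasing and log-convex. Since $\cosh$ is log-convex, the subtracted term in $G_H$ is jointly log-convex in $(s,r)$, and hence convex.

Thus $G_H$ is jointly concave and increasing in $s$. Jensen's inequality gives $P(w,k)\le nG_H(b^2,H/n)$.

The ratio $\cosh((1-2/n)H)/\cosh H$ is nonincreasing for $H\ge0$. By Step 1, replacing $H$ with $n\eta(b,c)$ can therefore only increase the last bound. The resulting value is $P(b\mathbf 1,c\mathbf 1)$. □

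**Theorem 5.3** (Exact Field Stability, Covariance, and Sub-Gaussian Constants). *Let $n\ge2$, $\beta\ge0$, $\Delta_\lambda(J)\le\beta$ and $h,w\in\mathbb R^n$.*

(a) ***Jeffreys comparison.*** *With $b=\|w\|_2/\sqrt n$,*

$$D_J(\mu_{J,h+w},\mu_{J,h-w})\le D_J(\mu_b^{\rm CW},\mu_{-b}^{\rm CW})=4nb\,M(b). \tag{16}$$

(b) ***Optimal constants.*** *We have*

$$\Sigma(J,h)\preceq\chi_n(\beta)I_n,\qquad\ln\mathbb E_{\mu_{J,h}}e^{\langle w,\sigma-\mathbb E\sigma\rangle}\le\tfrac12\chi_n(\beta)\|w\|_2^2,$$

$$\|m(J,h+w)-m(J,h)\|_2\le\chi_n(\beta)\|w\|_2 .$$

*For each $n$ and $\beta$, the constant $\chi_n(\beta)$ is the smallest possible in all three inequalities.*

*Proof.* (a) The left side of (16) equals $2\langle w,m(J,h+w)-m(J,h-w)\rangle$. After a diagonal shift, Lemma 5.1 reduces the problem to $J=uu^\top$ with $\|u\|_2^2\le\beta$ and an arbitrary field $h$. Flipping spins preserves $\|w\|_2$, so we may assume $u\ge0$.

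The model is now ferromagnetic. Write $|w|$ for the vector of absolute values. Monotonicity and (5) give

$$|m_i(J,h+w)-m_i(J,h-w)|\le m_i(J,h+|w|)-m_i(J,h-|w|)\le2m_i(J,|w|).$$

It remains to prove that $\langle w,m(uu^\top,w)\rangle\le nbM(b)$ when $u,w\ge0$.

For a standard Gaussian $\xi$, the Hubbard–Stratonovich identity reads $Z(uu^\top,w)=2^n\,\mathbb Ee^{Q(w,|\xi|u)}$. Differentiating in $w$ yields

$$\langle w,m(uu^\top,w)\rangle=\int_0^\infty P(w,yu)\,\omega(y)\,dy,$$

where $\omega$ is the probability density on $(0,\infty)$ proportional to $e^{-y^2/2+Q(w,yu)}$.

Let $u_*=\sqrt{\beta/n}\,\mathbf 1$, and let $\omega_*$ be the corresponding density for $(u_*,b\mathbf 1)$. Put $P_*(y)=P(b\mathbf 1,yu_*)$. Lemma 5.2 shows that $P(w,yu)\le P_*(y)$ and that $P_*$ is nondecreasing. With its two arguments exchanged, the lemma also gives

$$y\,\partial_yQ(w,yu)=P(yu,w)\le P(yu_*,b\mathbf 1)=y\,\partial_yQ(b\mathbf 1,yu_*).$$

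Hence $\omega_*/\omega$ is nondecreasing, so $\omega_*$ stochastically dominates $\omega$. We conclude that

$$\int_0^\infty P(w,yu)\,\omega\,dy\le\int_0^\infty P_*\,\omega\,dy\le\int_0^\infty P_*\,\omega_*\,dy=nbM(b).$$

(b) Replace $w$ by $\varepsilon w$ in (16), divide by $4\varepsilon^2$, and let $\varepsilon\to0$. This gives $w^\top\Sigma(J,h)w\le\chi_n(\beta)\|w\|_2^2$ for every $h$. Since $\Sigma=\nabla_hm=\nabla_h^2\ln Z$, integration along the segment from $h$ to $h+w$ proves the other two bounds.

The measure $\mu_0^{\rm CW}$ attains the covariance bound in the direction $\mathbf 1$. Taking $w=\varepsilon\mathbf 1$ with $\varepsilon\to0$ in this model shows that the other two constants are optimal. □

## 6 Explicit Benchmarks

The constant $\chi_n(\beta)$ is given by a one-dimensional integral. If $Y$ has density proportional to $e^{-y^2/2}\cosh^n(y\sqrt{\beta/n})$, then $\mathbb EY^2=1+\beta\chi_n(\beta)$.

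For $0<\beta<1$, integration by parts gives

$$1=\mathbb E\big[Y^2-\sqrt{\beta n}\,Y\tanh(Y\sqrt{\beta/n})\big]>(1-\beta)\,\mathbb EY^2 .$$

Thus $\chi_n(\beta)<(1-\beta)^{-1}$ for every $n$. At $\beta=1$, the variable $n^{-1/4}Y$ converges, with its second moment, to the law with density proportional to $e^{-y^4/12}$. For $\beta>1$, the absolute magnetization per spin converges to the positive root $m_\beta$ of $m=\tanh\beta m$. These are the classical Curie–Weiss limits [18].

**Table 1.** Bounds on $\|\Sigma\|_{\rm op}$ at fixed $\beta$ as $n\to\infty$. The bound of [6] is evaluated on the Curie–Weiss model, where it equals $(1-(n-1)\tanh(\beta/n))^{-1}$ when this is positive.

| Span | Eriksson [1] | Guo–Spielman–Zhang [6] | Exact worst case $\chi_n(\beta)$ |
|---|---|---|---|
| $0<\beta<1$ | $(1-\beta)^{-1}$ | $\to(1-\beta)^{-1}$ | $\to(1-\beta)^{-1}$ from below |
| $\beta=1$ | not applicable | $\sim n$ | $\sim\frac{\sqrt{12}\,\Gamma(3/4)}{\Gamma(1/4)}\sqrt n\approx1.171\sqrt n$ |
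| $\beta>1$ | not applicable | not applicable for large $n$ | $\sim m_\beta^2\,n$ |

As an example of (11), every model of span at most $1$, in any field, satisfies

$$\mu\Big(\sum_i(\sigma_i-\mathbb E\sigma_i)\ge s\,n^{3/4}\Big)\le e^{-s^4/36}\qquad(s\ge0).$$

This matches both the fluctuation scale and the tail exponent of the critical Curie–Weiss model.

## 7 Discussion and Open Directions

The quadratic bound (1) is a consequence of an entropy inequality that remains dimension-free at the spectral threshold. Its isotropic constant can also be replaced by the exact one in each dimension and at each temperature. We leave three questions.

1. **Exact one-sided divergence.** Theorem 5.3 maximizes the Jeffreys divergence. Does a Curie–Weiss model in a uniform field also maximize the relative entropy (2) at fixed $n$, $\beta$ and $\|w\|_2$?

2. **Nonlinear functions under the hyperbolic-tangent condition.** Theorem 4.1 covers only linear statistics. An analogue of (10) with $T$ in place of $A$ would be a gradient counterpart of the modified log-Sobolev inequality conjectured in [6].

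3. **The endpoint $\lambda_{\max}(T)=1$.** The quartic coefficient in (13) vanishes there. We do not know whether a positive universal coefficient is possible.
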